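# Nearly Sufficient Linear Reductions in Regressions with Elliptically Contoured Inverse Predictors

Claude

*Autonomous unpublished manuscript*

## Abstract

Bura and Forzani (2015) linked the exact sufficiency of a linear reduction to normality when $X|Y$ is elliptically contoured with a common scatter matrix. Their result does not say how much a linear reduction loses when normality fails. We let the location, scatter and generator all depend on $Y$, and measure the loss of a $k$-dimensional reduction of $X\in\mathbb R^p$ by the conditional mutual information $L=I(Y;X\mid\alpha^TX)$. We prove that (a) if $k<p$ and $L=0$, then either $X|Y$ is normal or $\alpha^TX$ separates distinct conditional laws perfectly; (b) if $k\le p-2$ and the conditional densities of $\alpha^TX$ satisfy uniform boundedness, overlap, $q$th moment and signal conditions, then the model is within squared Hellinger distance $C(pL+L^{q/(q+k)})$ of a normal inverse model in which $\alpha^TX$ is sufficient, with $C$ free of $p$; (c) when the constant in those conditions is large enough, this bound, truncated at one, has the best possible order in $p$ and $L$ simultaneously. No smoothness of the generators is assumed.

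## 1 Introduction

A reduction $R(X)$ of a predictor vector $X\in\mathbb R^p$ is sufficient for the regression of $Y$ on $X$ if $Y$ and $X$ are independent given $R(X)$ (Cook 2007). Since Li (1991), such reductions have often been sought through the inverse regression $X|Y$. For normal inverse predictors, linear sufficient reductions were obtained by Cook and Forzani (2008) under constant variance and by Cook and Forzani (2009) under non-constant variance.

Bura and Forzani (2015) studied the elliptically contoured (EC) model $X|Y\sim EC_p(\mu_Y,\Delta,g_Y)$. Let $\mu=E(\mu_Y)$, and let $\alpha$ be a basis of $\Delta^{-1}\mathrm{span}(\mu_Y-\mu)$, of dimension $d<p$. Their Theorem 1 shows that $\alpha^TX$ together with the quadratic form $(X-\mu)^T\Delta^{-1}(X-\mu)$ is sufficient. Their Theorem 2 states that, when $X$ depends on $Y$, the quadratic form can be dropped only if $X|Y$ is normal with constant variance.

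That characterization rests on Kelker (1970). Related ones for spherical linear models and translation families are due to Berk (1986) and Eberl (1983). Other work treats exponential family inverse predictors (Bura et al. 2016) and general non-linear reductions (Lee et al. 2013; Zeng and Bura 2026).

These characterizations concern exact sufficiency. They do not exclude that a linear reduction loses almost nothing while the predictors are far from normal. Stability estimates exist for other characterizations of normality, such as those of Cramér and Bernstein (Bobkov et al. 2015; Mahvari and Kramer 2022). We know of none for this one.

We work in the larger model in which the law $P_y$ of $X|Y=y$ has density

$$f_y(x)=(\det\Delta_y)^{-1/2}\,g_y\{(x-\mu_y)^T\Delta_y^{-1}(x-\mu_y)\},\tag{1}$$

with $\Delta_y>0$ and $g_y\ge0$ measurable. All three parameters may depend measurably on $y$.

Let $\alpha$ now be any $p\times k$ matrix of rank $k$, $1\le k<p$. Put $U=\alpha^TX$ and $m=p-k$, and complete $U$ to an invertible linear transformation $(U,V)$ of $X$. The loss of the reduction is

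$$L=I(Y;X\mid U)=E\,\mathrm{KL}(P_{V|U,Y}\,\|\,P_{V|U}).$$

It vanishes exactly when $U$ is sufficient, and equals $I(Y;X)-I(Y;U)$ when these are finite. Information criteria of this type were used for estimation by Yin et al. (2008).

We write $H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$, so that $H^2\le\mathrm{KL}$. The conditional non-normality of a random vector $W$ is

$$\mathcal D(W)=E\inf_{N\text{ normal}}H^2(P_{W|Y},N).$$

Our main result holds for $k\le p-2$ under conditions (C1)–(C3) of Section 3. These involve only the law of $(Y,U)$ and include a bound on a moment of order $q>0$. It gives

$$\mathcal D(X)\le C\{pL+L^{q/(q+k)}\},\qquad \mathcal D(U)\le CL^{q/(q+k)},$$

with $C$ free of $p$.

Section 2 settles the case $L=0$ in model (1). The bounds are obtained in Section 3 and shown to be optimal in Section 4. Section 5 contains a discussion, and the Appendix proves the main technical estimate.

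### 1.1 Example: Contaminated Normal Predictors

The following example explains why a moment condition is needed and where the exponent comes from. Let $Y$ be uniform on $\{0,1\}$, let $U$ consist of the first $k$ coordinates of $X$, and set

$$P_0=N(0,I_p),\qquad P_1=(1-\eta)N(0,\Delta_1)+\eta N(0,R^2\Delta_1),\qquad \Delta_1=\mathrm{diag}(4I_k,I_m).\tag{2}$$

**Proposition 1** *There are absolute constants $\eta_0\in(0,1/2]$ and $C_0$ such that, if $0<\eta\le\eta_0$ and $R\ge C_0\sqrt{\log(1/\eta)}$, then in model (2)*

$$L\le(4/3)^{k/2}\eta R^{-k},\qquad \mathcal D(X)\ge\mathcal D(U)\ge\eta/16.$$

**Proof of Proposition 1:** Replacing $P_{V|U}$ in the definition of $L$ by another kernel can only increase the expectation. We use $P_{V|U,Y=1}$. This is a mixture that gives $N(0,I_m)=P_{V|U,Y=0}$ a weight $w(u)$ satisfying $1/w(u)\le1+2\eta R^{-k}e^{|u|^2/8}$. Hence

$$L\le\tfrac12E\{\log(1/w(U))\mid Y=0\}\le(4/3)^{k/2}\eta R^{-k}.$$

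Hellinger distance decreases under projection, so for the second claim consider the first marginal $P$ of $P_1$. Let $N$ be normal with $H^2(P,N)\le\eta$. Then $H\{N,N(0,4)\}\le3\sqrt\eta$. For small $\eta_0$, the mean of $N$ therefore lies in $[-1,1]$ and its variance is at most 5. For large $C_0$, the event $\{|x|>R\}$ has probability at most $\eta/8$ under $N$, and at least $\eta/2$ under $P$. Thus $H^2(P,N)\ge\eta/8$. ∎

With $\eta$ fixed and $R\to\infty$, the loss vanishes while the non-normality persists. A bounded $q$th moment allows $\eta$ of order $R^{-q}$, and the loss is then at most of order $\eta^{(q+k)/q}$.

## 2 Exactly Sufficient Linear Reductions for General EC Distributions

We use the coordinates $(u,v)$ from now on. Completing the square gives

$$(x-\mu_y)^T\Delta_y^{-1}(x-\mu_y)=a_y(u)+\{v-b_y(u)\}^T\Lambda_y^{-1}\{v-b_y(u)\},\tag{3}$$

where $b_y$ is affine, $\Lambda_y>0$, and

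$$a_y(u)=(u-\theta_y)^T(\alpha^T\Delta_y\alpha)^{-1}(u-\theta_y),\qquad\theta_y=\alpha^T\mu_y.$$

A scalar factor in $\Delta_y$ can always be absorbed into $g_y$. Let $h_y$ be the density of $U|Y=y$.

**Theorem 1** *In model (1), with $1\le k<p$, the reduction $U$ is sufficient if and only if one of the following holds after a null set of response values is removed.*

*(i) Every $P_y$ is normal and, with $\Delta_y$ scaled to be its covariance matrix, $b_y$ and $\Lambda_y$ do not depend on $y$.*

*(ii) $h_yh_{y'}=0$ almost everywhere whenever $P_y\ne P_{y'}$.*

Case (i) is the model of Cook and Forzani (2009). Case (ii) includes independence, but also, for instance, uniform distributions on two disjoint unit balls, with $\alpha$ joining their centers. It must therefore be excluded in Theorem 2 of Bura and Forzani (2015).

**Proof of Theorem 1:** In case (i), the law $N\{b_y(u),\Lambda_y\}$ of $V$ given $(U,Y)$ is free of $y$. Next let $\rho_y\in(0,\infty]$ be the essential supremum of $\{s:g_y(s)>0\}$. Then $h_y$ is positive exactly on the open set $O_y=\{a_y<\rho_y\}$. In case (ii), distinct laws have disjoint sets $O_y$. So there are countably many laws, $U$ determines $P_Y$, and $U$ is sufficient.

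Conversely, let $U$ be sufficient and suppose (ii) fails. Take $P_0\ne P_1$ with $O=O_0\cap O_1\ne\emptyset$. For almost every $u\in O$ they give $V$ the same conditional law. An EC density determines its center, and its scatter matrix up to a scalar (Cambanis et al. 1981). Hence $b_0=b_1$ and, after rescaling $\Delta_1$, $\Lambda_0=\Lambda_1$. For almost every $u\in O$ there is then $\kappa(u)\in(0,\infty)$ with

$$g_0\{a_0(u)+t\}=\kappa(u)\,g_1\{a_1(u)+t\}\quad\text{for almost every }t>0.\tag{4}$$

In particular, $\rho_0-a_0(u)=\rho_1-a_1(u)$.

Suppose that $\pi=a_1-a_0$ is constant. It is zero, since both polynomials have minimum zero, and so $O=O_0$. Comparing (4) at two values of $u$ shows that $\kappa$ is constant. Letting $a_0(u)\to0$ gives $g_0\propto g_1$, contrary to $P_0\ne P_1$.

Thus $\pi$ is non-constant, which forces $\rho_0=\rho_1=\infty$ and $O=\mathbb R^k$. Since $p\ge2$, the hazard rates $\lambda_i(s)=g_i(s)/\int_s^\infty g_i$ are well defined and locally integrable on $(0,\infty)$. By (4), $\lambda_0(s)=\lambda_1\{s+\pi(u)\}$ for almost every $s>a_0(u)$.

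Fix $\tau>0$. For almost all $u,u'\in\{a_0<\tau\}$, it follows that $|\pi(u)-\pi(u')|$ is a period of $\lambda_0$ on $(\tau,\infty)$. Arbitrarily small positive periods occur, so $\lambda_0$ is constant almost everywhere there. As $\tau$ is arbitrary, $g_0$ is exponential and $P_0$ is normal.

Now $h_0$ is positive everywhere, so the same argument applies to every other $P_y$ paired with $P_0$. All laws are therefore normal, and equality of their conditional laws gives (i). ∎

## 3 Small Information Loss and Approximate Normality

Translating or rescaling $U$ does not change $L$. We assume that, after such a change, the following hold for some $M\ge1$ and $q>0$. Here $Y'$ is an independent copy of $Y$.

**(C1)** For almost every $y$: $|\theta_y|\le1$, $h_y\le M$ on $\mathbb R^k$, and $h_y\ge1/M$ on $\{|u|\le3\}$.

**(C2)** For almost every $y$: $E(|U|^q\mid Y=y)\le M$.

**(C3)** $E\|h_Y-h_{Y'}\|_1\ge1/M$.

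The lower bound in (C1) excludes perfect separation, and (C3) excludes independence. By Proposition 1, (C2) cannot be dropped. For a response with finitely many values, the conditions hold for some $M$ whenever the $h_y$ are bounded, continuous, positive, not all equal, and have finite $q$th moments.

**Theorem 2** *Assume model (1), $1\le k\le p-2$ and (C1)–(C3), and put $\beta=q/(q+k)$. There is a constant $C$, depending only on $k$, $q$ and $M$, with the following properties.*

*(a) There are normal laws $N^*_y$ such that $U$ is sufficient in the model $X|Y\sim N^*_Y$ and*

$$\mathcal D(X)\le E\,H^2(P_Y,N_Y^*)\le C(pL+L^\beta).$$

*(b) For every $p\times k$ matrix $A$ of rank $k$, $\mathcal D(A^TX)\le CL^\beta$.*

*(c) If $\Delta_y=\Delta$ for all $y$, there is a single $\sigma>0$ such that*

$$E\,H^2\{P_Y,N(\mu_Y,\sigma^2\Delta)\}\le C(pL+L^\beta).$$

At $L=0$, part (c) gives the conclusion of Bura and Forzani. For their choice of $\alpha$, the linear and quadratic components are jointly sufficient, so $L$ is exactly the information added by the quadratic component. Under the hypotheses of Theorem 2 with $q=2$ and $k=d$, this information satisfies

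$$L\ge c\min\{\mathcal D(X)/p,\ \mathcal D(X)^{1+d/2}\},\qquad c=c(d,M)>0.$$

In the rest of this section and in the Appendix, $c$ and $C$ are positive constants depending only on $k,q,M$. We repeatedly use the normed space inequality

$$\Big\|\frac{x}{\|x\|}-\frac{z}{\|z\|}\Big\|\le\frac{2\|x-z\|}{\|x\|},\qquad x\ne0,\tag{5}$$

where $z/\|z\|$ is read as zero if $z=0$.

### 3.1 Shifts of the Generator

By (3), there is a multiple $\gamma_y$ of $\sqrt{g_y}$ such that

$$\sqrt{f_y(u,v)}=(\det\Lambda_y)^{-1/4}\gamma_y\big[a_y(u)+|\Lambda_y^{-1/2}\{v-b_y(u)\}|^2\big].$$

Let $\mathcal H$ be the Hilbert space of functions on $(0,\infty)$ with

$$\|\zeta\|^2=\int_{\mathbb R^m}\zeta(|v|^2)^2\,dv\ \propto\int_0^\infty\zeta(t)^2t^{m/2-1}\,dt.$$

Define $S_s\zeta(t)=\zeta(s+t)$ for $s\ge0$. Since $m\ge2$, the weight is nondecreasing, so every $S_s$ is a contraction.

Put $n_y(s)=\|S_s\gamma_y\|$, so that $h_y(u)=n_y\{a_y(u)\}^2$. By (C1) and monotone convergence, $\gamma_y\in\mathcal H$. Thus $n_y$ is continuous and nonincreasing, and $\{h_y\ge1/M\}$ is an ellipsoid.

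We scale $\Delta_y$ so that this ellipsoid is $\{a_y\le1\}$. It contains $\{|u|\le3\}$ and has volume at most $M$. With $\mathcal B=\{|u|\le2\}$, this gives

$$c|u-\theta_y|^2\le a_y(u)\le|u-\theta_y|^2/4,\qquad a_y\le9/16\ \text{ on }\mathcal B.\tag{6}$$

The last bound holds because $|\theta_y+\frac43(u-\theta_y)|\le3$ for $u\in\mathcal B$. Since $h_y$ integrates to one, we also have

$$M^{-1}\le n_y(s)^2\le M\quad(0\le s\le1),\qquad n_y(s)^2\le Cs^{-k/2}\quad(s>0).\tag{7}$$

### 3.2 From Two Response Values to the Regression

Let $\psi_y(u)\in L^2(\mathbb R^m)$ be the square root of the density of $V|U=u,Y=y$, and define

$$\varepsilon(y,y')=\int_{\mathcal B}\|\psi_y(u)-\psi_{y'}(u)\|_2^2\,du.$$

Compare both terms with the square root of the density of $V|U=u$. Then (C1) and $H^2\le\mathrm{KL}$ give

$$E\,\varepsilon(Y,Y')\le4ML.\tag{8}$$

The next proposition is proved in the Appendix.

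**Proposition 2** *Let $k\le p-2$. Suppose two response values, labeled 0 and 1, satisfy (C1), (C2) and $\|h_0-h_1\|_1\ge1/(4M)$. Put $\varepsilon=\varepsilon(0,1)$. Then for some $\sigma\in[c,C]$,*

$$H^2\{P_0,N(\mu_0,\sigma^2\Delta_0)\}\le C(p\varepsilon+\varepsilon^\beta),$$

*and the $U$-marginals of these two laws are within squared Hellinger distance $C\varepsilon^\beta$.*

**Proof of Theorem 2:** We may assume $L<\infty$. By (C3) and the triangle inequality, $E\|h_y-h_{Y'}\|_1\ge1/(2M)$ for every $y$. Hence $\|h_y-h_{Y'}\|_1\ge1/(4M)$ with probability at least $1/(8M)$.

Let $\sigma_y$ be the smallest minimizer of $H^2\{P_y,N(\mu_y,\sigma^2\Delta_y)\}$ over the interval in Proposition 2, and let $N_y$ be the corresponding normal law. Average the proposition over these values of $Y'$, and then over $Y$. Jensen's inequality and (8) yield

$$E\,H^2(P_Y,N_Y)\le C\Phi,\qquad\Phi=pL+L^\beta.\tag{9}$$

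The same averaging of the marginal bound gives $\mathcal D(U)\le CL^\beta$. All rank $k$ linear images of an EC law are affinely equivalent, so $\mathcal D(A^TX)=\mathcal D(U)$. This proves (b).

Let $\tilde h_y,\tilde\psi_y$ be the analogues of $h_y,\psi_y$ for $N_y$. By (5) and (C1),

$$\int_{\mathcal B}\|\psi_y(u)-\tilde\psi_y(u)\|_2^2\,du\le4MH^2(P_y,N_y).$$

Combining this with (8) and (9), we can fix a value $y_0$ such that

$$E\int_{\mathcal B}\|\tilde\psi_Y(u)-\tilde\psi_{y_0}(u)\|_2^2\,du\le C\Phi.\tag{10}$$

These conditional laws are normal, with means affine in $u$ and variances free of $u$. The formula for the Hellinger affinity of two normal laws shows that the integrand equals $2\{1-e^{-\phi_Y(u)}\}$, where $\phi_y$ is a nonnegative polynomial of degree at most two.

Let $|\phi_y|_*$ be its largest absolute coefficient. The second moment of $\tilde h_y$ is at most $C$, and all norms on quadratic polynomials in $k$ variables are equivalent. Therefore

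$$\int(1-e^{-\phi_y})\tilde h_y\,du\le C\min(1,|\phi_y|_*)\le C\int_{\mathcal B}(1-e^{-\phi_y})\,du.$$

Let $N_y^*$ have $U$-marginal $\tilde h_y$, and the same conditional law of $V|U$ as $N_{y_0}$. It is normal, and $U$ is sufficient for this family. The last display and (10) give $E\,H^2(N_Y,N_Y^*)\le C\Phi$. With (9), this proves (a).

In case (c), $N_y=N(\mu_y,v_y\Delta)$ for scalars $v_y>0$. The affinity formula gives

$$\phi_y\ge m\omega_y,\qquad\omega_y=\tfrac12\log\frac{v_y+v_{y_0}}{2\sqrt{v_yv_{y_0}}}.$$

It also gives

$$H^2\{N_y,N(\mu_y,v_{y_0}\Delta)\}=2(1-e^{-p\omega_y})\le\frac{2p}{m}(1-e^{-m\omega_y}).$$

Since $p/m\le k+1$, part (c) follows from (9) and (10). ∎

## 4 Optimality of the Bounds

**Theorem 3** *Fix $k\ge1$ and $q>0$. There are $M_0,c>0$, depending only on $k$ and $q$, such that the following hold among models (1) satisfying (C1)–(C3) with $M=M_0$, and hence with any larger $M$. Let $p\ge k+2$.*

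*(a) For every $\ell\in(0,1]$, some model has $L\le\ell$ and $\mathcal D(X)\ge\mathcal D(U)\ge c\ell^\beta$.*

*(b) For every $\ell\in(0,1]$, some model with common scatter and common generator has $L\le\ell$ and $\mathcal D(X)\ge c\min(1,p\ell)$.*

*(c) Even with common scatter and common generator, and with $p$ fixed, the exponent $\beta$ in Theorem 2 cannot be increased.*

*Consequently, for $M\ge M_0$ the supremum of $\mathcal D(X)$ over models with $L\le\ell$ is of order $\min(1,\,p\ell+\ell^\beta)$, uniformly in $p$ and $\ell\in(0,1]$.*

**Proof of Theorem 3:** For (a), use model (2) with $\eta=R^{-q}$ and $R=R_0\ell^{-1/(q+k)}$, where $R_0=R_0(k,q)$ is large. Conditions (C1)–(C3) hold uniformly, and Proposition 1 applies.

For (b) and (c), take

$$X=\mu_Y+\Sigma Z,$$

where $\mu_Y$ is uniform on $\{0,e_1,\dots,e_k\}$, $Z\sim N(0,I_p)$, $\Sigma$ is a positive scalar, and the three are independent. Let $U$ consist of the first $k$ coordinates. This is the linear component of Bura and Forzani. In both constructions below, the law of $(Y,U)$ is a normal mixture that satisfies (C1)–(C3) uniformly.

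For (b), let $\Sigma^2=1\pm\delta$ with equal probabilities, where $\delta^2\le1/p$. Let $\varphi_{j,\pm}$ be the $N\{0,(1\pm\delta)I_j\}$ densities, and put

$$\bar\varphi_j=\frac{\varphi_{j,+}+\varphi_{j,-}}2,\qquad w_j=\frac{\varphi_{j,+}-\varphi_{j,-}}{\varphi_{j,+}+\varphi_{j,-}},\qquad T_j=\int w_j^2\bar\varphi_j.$$

The number $T_j$ lies between one half of $H^2(\varphi_{j,+},\varphi_{j,-})=2\{1-(1-\delta^2)^{j/4}\}$ and that quantity itself. So $T_j$ is of order $j\delta^2$ for $j\le p$.

If $\Sigma Z$ is split into blocks of sizes $j$ and $p-j$, its density is

$$\bar\varphi_j\,\bar\varphi_{p-j}\,(1+w_jw_{p-j}).\tag{11}$$

Take $j=k$ and bound mutual information by the chi-squared divergence. This gives

$$L\le I\{(Y,U);V\}\le T_kT_m\le Cp\delta^4.$$

Now let $N$ be any normal law. Rotate about $\mu_y$ to the principal axes of $N$, which leaves $P_y$ unchanged, and split at $j=\lfloor p/2\rfloor$. Then $N$ is a product law, and each of its two factors is within distance $H(P_y,N)$ of the corresponding marginal of $P_y$. Thus $P_y$ is within $3H(P_y,N)$ of the product of its own marginals. Since $(\sqrt{1+x}-1)^2\ge x^2/6$ for $|x|\le1$, (11) yields

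$$9H^2(P_y,N)\ge T_jT_{p-j}/6\ge cp^2\delta^4.$$

Taking $\delta^4$ to be a small constant times $\min(\ell/p,p^{-2})$ proves (b).

For (c), let $\Sigma=R$ with probability $\eta=R^{-q}$, and $\Sigma=1$ otherwise. The tail argument of Proposition 1 gives $\mathcal D(U)\ge cR^{-q}$ for large $R$. Given $\Sigma$, the vector $V$ is independent of $(Y,U)$, so $L$ is at most the conditional entropy of $\Sigma$ given $U$.

For $t\in(0,1)$, the binary entropy of $x$ is at most $C_tx^{1-t}(1-x)^t$. The density of $U|\Sigma=R$ is at most $R^{-k}$, and that of $U|\Sigma=1$ has Gaussian tails. Hence $L\le C_{t,k}R^{-(q+k)(1-t)}$. Letting $R\to\infty$ with $t$ small excludes every exponent above $\beta$.

The final assertion follows from (a), (b) and Theorem 2. ∎

## 5 Discussion

The two terms of the bound reflect different ways in which non-normality can escape a linear reduction. The term $L^{q/(q+k)}$ comes from rare observations of very large scale. The reduction already recognizes most of them as outliers, so the discarded coordinates add little. The term $pL$ comes from fluctuations of scale that are detectable from all $p$ coordinates together but barely affect any $k$ of them.

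Thus, for large $p$, a loss of order $1/p$ is compatible with predictors at a fixed distance from normality. Under our conditions their $k$-dimensional projections must still be nearly normal given $Y$, at a rate free of $p$.

When the centers $\theta_Y$ are unbounded, Theorem 2 can be applied to any slice $\{Y\in G\}$ on which its conditions hold. By the chain rule, the loss within the slice is at most $L/P(Y\in G)$.

Three limitations remain. The case $k=p-1$ is covered by Theorem 1 only. The constant in Theorem 2 is not explicit, because Lemma 2 below uses compactness. Within the common scatter model we have shown that the exponent $\beta$ is optimal, but we have not excluded a gain by a logarithmic factor.

## Appendix

Throughout, the hypotheses of Proposition 2 are in force. We may assume $\varepsilon\le\varepsilon_0$ for a small $\varepsilon_0(k,q,M)$, since otherwise the proposition is trivial. Write $\Gamma_y(s)=S_s\gamma_y/n_y(s)$. For $r>0$, let $D_r\zeta(t)=r^{m/4}\zeta(rt)$. This operator is unitary on $\mathcal H$, and $S_tD_r=D_rS_{rt}$.

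### A.1 Aligning the Conditional Distributions

We first remove the differences in conditional center and scatter.

**Lemma 1** *There is $r>0$ such that $e(u)=\|\Gamma_0\{a_0(u)\}-D_r\Gamma_1\{a_1(u)\}\|$ satisfies $\int_{\mathcal B}e^2\le100\,\varepsilon$.*

**Proof of Lemma 1:** For each $u$, change variables in $v$ so that $b_0(u)=0$ and $\Lambda_0=I$. The transformed $\Lambda_1$ does not depend on $u$. Now $F=\psi_0(u)$ is radial, and $\psi_1(u)=G(\cdot-\delta)$ with $G$ even. Let $e_0(u)=\|\psi_0(u)-\psi_1(u)\|_2$.

By reflection, both $F(\cdot+\delta)$ and $F(\cdot-\delta)$ are at distance $e_0$ from $G$. Translation by $2\delta$ therefore moves $F$ by at most $2e_0$. Since $F$ is radial, so does translation by any vector of length $2|\delta|$. As $m\ge2$, the vector $\delta$ is a sum of two such vectors. Hence $\|F-G\|_2\le5e_0$.

In polar coordinates, $\|F-G\|_2^2$ is the average over unit vectors $\omega$ of

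$$\|\Gamma_0\{a_0(u)\}-c_\omega D_{r_\omega}\Gamma_1\{a_1(u)\}\|^2,\qquad r_\omega=\omega^T\Lambda_1^{-1}\omega,$$

where $c_\omega>0$. Choose $\omega$ for which the integral over $\mathcal B$ is at most $25\varepsilon$, and remove $c_\omega$ by (5). ∎

Set $\pi=a_1/r-a_0$. On $\mathcal B$, let $\kappa=(h_0/h_1)^{1/2}\in[M^{-1},M]$. Multiplying the difference in Lemma 1 by $n_0\{a_0(u)\}$ and applying $S_t$ gives

$$\|S_{a_0(u)+t}\gamma_0-\kappa(u)D_rS_{a_1(u)+rt}\gamma_1\|\le\sqrt M\,e(u),\qquad u\in\mathcal B,\ t\ge0.\tag{12}$$

In particular,

$$|n_0\{a_0(u)+t\}-\kappa(u)n_1\{a_1(u)+rt\}|\le\sqrt M\,e(u).\tag{13}$$

**Lemma 2** *If $\varepsilon_0$ is small enough, then $c\le r\le C$, and some non-constant coefficient of $\pi$ is at least $c$ in absolute value.*

**Proof of Lemma 2:** Choose $u\in\mathcal B$ with $e(u)\le C\sqrt\varepsilon$. Use (13) with $t=1/4$ and with $t=1/(4r)$. By (6) and (7), we obtain $n_1(r/4)\ge c$ and $n_0\{1/(4r)\}\ge c$. The decay in (7) then bounds $r$ on both sides.

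If the second claim fails, there is a sequence of pairs, with $p$ possibly varying, along which $\varepsilon$ and all non-constant coefficients of $\pi$ tend to zero. By (6), along a subsequence $a_0$ and $a_1/r$ converge to quadratic polynomials with positive definite Hessians and minimum zero. The limits differ by a constant, so they are the same polynomial $a$.

By Helly's selection theorem, we may also assume that $n_0$ and $n_1(r\,\cdot)$ converge pointwise to monotone functions $\bar n_0$ and $\bar n_1$. Lemma 1 provides points $u$ tending to the minimizer of $a$ with $e(u)\to0$, and we may assume $\kappa(u)\to\bar\kappa$. Then (13) gives $\bar n_0=\bar\kappa\bar n_1$ at every common continuity point in $(0,\infty)$.

Thus $h_0$ and $h_1$ converge almost everywhere to the proportional functions $\bar n_0(a)^2$ and $\bar n_1(a)^2$. By (C1) and (C2), the convergence also holds in $L^1$. The limits are probability densities and so are equal. This contradicts $\|h_0-h_1\|_1\ge1/(4M)$. ∎

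### A.2 An Approximate Differential Equation

We now drop the subscript 0 from $a,\gamma,n,\Gamma,\theta$, and write $\mathcal E_\tau=\{a\le\tau\}$. The next proof uses the classical device of smoothing a functional equation to obtain a differential equation.

**Lemma 3** *There are $\lambda\in[c,C]$ and a smooth function $\zeta$, with $\zeta,\zeta'\in\mathcal H$, such that for every $R\ge1$,*

$$\|\zeta'+\lambda\zeta\|^2\le C\varepsilon,\qquad\int_{\mathcal E_{R^2}}\|S_{a(u)}\gamma-e^{-\lambda a(u)}\zeta\|^2\,du\le CR^k\varepsilon.$$

**Proof of Lemma 3:** *Step 1: comparing shifts.* Let $u,u'\in\mathcal B$, $a(u)\le s\le1$ and $a(u')\le s'\le1$. We claim that

$$s+\pi(u)=s'+\pi(u')\quad\Longrightarrow\quad\|\Gamma(s)-\Gamma(s')\|\le2M\{e(u)+e(u')\}.\tag{14}$$

Indeed, take $t=s-a(u)$ in (12) and apply (5) and (7). This places $\Gamma(s)$ within $2Me(u)$ of the normalization of $D_rS_{r\{s+\pi(u)\}}\gamma_1$. The pair $(u',s')$ gives the same vector.

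Fix a constant $\tau_*\le1/2$ so small that $\mathcal E_{\tau_*}\subset\mathcal B$ and $\pi$ oscillates by at most $1/2$ on $\mathcal E_{\tau_*}$. For $0<\tau\le\tau_*$, put

$$\bar e(\tau)=\tau^{-k/2}\int_{\mathcal E_\tau}e.$$

There is a segment $I_\tau\subset\mathcal E_\tau$ of length $\sqrt{\tau/k}$ with two properties:

- the derivative of $\pi$ along $I_\tau$ has absolute value between $c\sqrt\tau$ and $C$;
- the mean of $e$ on $I_\tau$ is at most $C\bar e(\tau)$.

To see this, note that by Lemma 2 some partial derivative $\partial_j\pi$ equals $d_0+d_1^T(u-\theta)$ with $|d_0|+|d_1|\ge c$. By (6), $\mathcal E_\tau$ contains the ball of radius $2\sqrt\tau$ about $\theta$. On a suitable sub-ball of radius $\sqrt\tau/2$ we have $|\partial_j\pi|\ge|d_0|+|d_1|\sqrt\tau/2$. Inscribe a coordinate cube in this sub-ball and apply Fubini's theorem to the segments in direction $j$.

*Step 2: shifts of size at least $\tau_*$.* Let $\xi=\Gamma(\tau_*)$. Fix a constant $\tau_1\le\tau_*/2$ such that $\pi$ oscillates by at most $\tau_*/2$ on $\mathcal E_{\tau_1}$. By Lemma 1, $\bar e(\tau_1)\le C\sqrt\varepsilon$, so we can fix $u\in I_{\tau_1}$ with $e(u)\le C\sqrt\varepsilon$.

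As $u'$ runs over $I_{\tau_1}$, the value $s=\tau_*+\pi(u)-\pi(u')$ moves monotonically, at bounded speed, over an interval $J\subset[\tau_*/2,1]$ of length at least $c$. By (14),

$$\int_J\|S_s\gamma-n(s)\xi\|\,ds\le C\sqrt\varepsilon.$$

Choose a smooth $\varrho\ge0$ supported inside $J$, with $\int\varrho n=1$ and $\varrho,|\varrho'|\le C$. Define

$$\zeta_0=\int\varrho(s)S_s\gamma\,ds,\qquad\lambda=\int\varrho'(s)n(s)\,ds.$$

Then $\zeta_0$ is smooth and $\zeta_0'=-\int\varrho'(s)S_s\gamma\,ds$. Also $0\le\lambda\le C$, since $n$ is bounded and nonincreasing. It follows that

$$\|\zeta_0-\xi\|+\|\zeta_0'+\lambda\zeta_0\|\le C\sqrt\varepsilon.\tag{15}$$

By (7), there is a constant $t_0$ with $\|S_{t_0}\zeta_0\|\le1/4$. For small $\varepsilon_0$, therefore,

$$\tfrac12\le\|\zeta_0-S_{t_0}\zeta_0\|\le t_0\|\zeta_0'\|\le t_0(\lambda+C\sqrt\varepsilon),$$

so that $\lambda\ge c$. The identity

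$$S_t\zeta_0-e^{-\lambda t}\zeta_0=\int_0^te^{-\lambda(t-t')}S_{t'}(\zeta_0'+\lambda\zeta_0)\,dt'$$

and (15) now give

$$\|S_t\xi-e^{-\lambda t}\xi\|\le C\sqrt\varepsilon\qquad(t\ge0).\tag{16}$$

With $A_0=n(\tau_*)e^{\lambda\tau_*}\le C$, we conclude that

$$\|S_s\gamma-A_0e^{-\lambda s}\xi\|\le C\sqrt\varepsilon\qquad(s\ge\tau_*).\tag{17}$$

By (5), this implies $\|\Gamma(s)-\xi\|\le C\sqrt\varepsilon$ for $\tau_*\le s\le1$.

*Step 3: small shifts.* Let $0<s<\tau_*$ and $s_0=s$. While $s_j<\tau_*$, choose $u,u'$ in the two outer thirds of $I_{s_j}$ such that $e(u),e(u')\le C\bar e(s_j)$ and $\pi(u)>\pi(u')$. Set $s_{j+1}=s_j+\pi(u)-\pi(u')$.

Then $(1+c)s_j\le s_{j+1}\le1$, so the sequence reaches $[\tau_*,1]$ in finitely many steps. Apply (14) to each step and sum the resulting geometric series under the integral. This gives

$$\|\Gamma(s)-\xi\|\le C\sqrt\varepsilon+C\sum_j\bar e(s_j)\le C\{\sqrt\varepsilon+K(s)\},\tag{18}$$

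where

$$K(s)=\int_{\mathcal B}\frac{e(u')}{\max\{s,a(u')\}^{k/2}}\,du'.$$

The kernel $\max(|z|,|z'|)^{-k}$ defines a bounded operator on $L^2(\mathbb R^k)$. This form of Hardy's inequality follows from Schur's test, because

$$\int\max(|z|,|z'|)^{-k}|z'|^{-k/2}\,dz'=C_k|z|^{-k/2}.$$

By (6) and Lemma 1, therefore, $\int K\{a(u)\}^2du\le C\varepsilon$.

Apply $S_{\tau_*-s}$ to $\Gamma(s)-\xi$ and compare norms. By (16) and (18),

$$|n(\tau_*)/n(s)-e^{-\lambda(\tau_*-s)}|\le C\{\sqrt\varepsilon+K(s)\}.$$

Hence $|n(s)-A_0e^{-\lambda s}|\le C\{\sqrt\varepsilon+K(s)\}$. By (18) again, (17) extends to $0<s<\tau_*$ with right side $C\{\sqrt\varepsilon+K(s)\}$.

Finally, square these bounds and integrate over $\mathcal E_{R^2}$, whose volume is at most $CR^k$. By (15), $\zeta=A_0\zeta_0$ has the required properties. ∎

### A.3 A Weighted Poincaré Inequality

The dimension enters the bound only through the next lemma. It costs a factor $m$ in the bulk of the distribution but none in the tail.

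**Lemma 4** *Let $m\ge2$, $\lambda>0$ and $W(t)=m^{-1}+1\{t>m/\lambda\}$. If $\zeta$ is smooth and $\zeta,\zeta'\in\mathcal H$, then for some real $A$,*

$$\big\|\sqrt W\,(\zeta-Ae^{-\lambda\,\cdot})\big\|^2\le12\lambda^{-2}\|\zeta'+\lambda\zeta\|^2.$$

**Proof of Lemma 4:** Let $G$ have the gamma law with shape $\nu=m/2$ and scale one. Write $\zeta(t)=e^{-\lambda t}\{A+F(2\lambda t)\}$, with $A$ chosen so that $EF(G)=0$. It suffices to show that

$$E\big[F(G)^2(m^{-1}+1\{G>4\nu\})\big]\le46\,EF'(G)^2.$$

A log-concave law on the line satisfies $\mathrm{var}\,F(G)\le12\,\mathrm{var}(G)\,EF'(G)^2$ (Bobkov 1999). This applies since $\nu\ge1$, and gives $m^{-1}EF^2\le6EF'^2$.

For the tail, let $\chi(x)=\min\{1,(x/(2\nu)-1)_+\}$. We integrate by parts. The boundary term at infinity vanishes along a sequence, because $EF^2<\infty$. Thus

$$\tfrac12E\chi F^2\le E\Big[\chi F^2\Big(1-\frac{\nu-1}G\Big)\Big]=E(\chi F^2)'\le\frac{EF^2}{m}+\tfrac14E\chi F^2+4EF'^2.$$

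Hence $E\chi F^2\le40EF'^2$. Since $\chi=1$ on $(4\nu,\infty)$, the claim follows. ∎

### A.4 Proof of Proposition 2

Under $P_0$, define

$$Z_1=(\alpha^T\Delta_0\alpha)^{-1/2}(U-\theta),\qquad Z_2=\Lambda_0^{-1/2}\{V-b_0(U)\}.$$

The vector $Z=(Z_1,Z_2)$ is spherical. Up to a common factor in $[c,C]$, the square roots of the densities of $Z$ and $Z_1$ are $\gamma(|z|^2)$ and $n(|z_1|^2)$. Take $\lambda,\zeta$ from Lemma 3 and put $\sigma^2=1/(4\lambda)$. We compare $Z$ with $N(0,\sigma^2I_p)$, whose root density is proportional to $e^{-\lambda|z|^2}$.

We use the following truncation bound. Let $F,G$ be root densities, and suppose both laws give mass at most $\delta\le1/2$ to the complement of a set $\Omega$. Then

$$\|F-G\|_2^2\le C\Big\{\delta+\inf_{A\in\mathbb R}\int_\Omega(F-AG)^2\Big\}.\tag{19}$$

Indeed, the minimizing $A$ lies in $[0,2]$, so the complement contributes at most $10\delta$ to $\|F-AG\|_2^2$. Inequality (5) then applies, the case $A=0$ being trivial.

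*The marginal bound.* Take $\Omega=\{|z_1|\le R\}$. By (C2) and (6), $\delta\le CR^{-q}$. Taking norms in Lemma 3 bounds the infimum in (19) by $CR^k\varepsilon$. The choice $R=\varepsilon^{-1/(q+k)}$ gives $C\varepsilon^\beta$. If $\varepsilon=0$, let $R\to\infty$, here and below.

*The joint bound.* Take $A$ from Lemma 4 and set $\rho(s)=\gamma(s)-Ae^{-\lambda s}$. Since $W\le2$, Lemma 3 with $R=1$ and Lemma 4 give

$$\int1\{|z_1|\le1\}\,W(|z_2|^2)\,\rho(|z|^2)^2\,dz\le C\varepsilon.\tag{20}$$

On any sphere about the origin, $|z_1|^2/|z|^2$ is distributed as $\chi_k^2/(\chi_k^2+\chi_m^2)$, with independent chi-squared variables. The fraction of the sphere $|z|^2=s$ on which $|z_1|\le1$ is therefore at least

$$P(\chi_m^2\ge m/2)\,P\{\chi_k^2\le m/(2s)\}\ge c(1+s/p)^{-k/2}.$$

On that part of the sphere, $W(|z_2|^2)\ge1/p$ always, and $W(|z_2|^2)\ge1$ if $s>1+m/\lambda$. So the spherical average of the weight in (20) is at least $c/p$ for $s\le1+m/\lambda$, and at least $cR^{-k}$ for $1+m/\lambda<s\le R^2p$. Consequently,

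$$\int_{|z|^2\le R^2p}\rho(|z|^2)^2\,dz\le C(p+R^k)\varepsilon.$$

The ratio $|Z_1|^2/|Z|^2$ is independent of $|Z|$. It is at least $1/(2p)$ with probability at least $P(\chi_k^2\ge1)P(\chi_m^2\le2m)\ge c$. Hence

$$P(|Z|^2>R^2p)\le C\,P(|Z_1|^2>R^2/2)\le CR^{-q},$$

and the same bound holds under $N(0,\sigma^2I_p)$. Applying (19) with $\Omega=\{|z|^2\le R^2p\}$ gives

$$H^2\{P_0,N(\mu_0,\sigma^2\Delta_0)\}\le C\{(p+R^k)\varepsilon+R^{-q}\}.$$

Taking $R=\varepsilon^{-1/(q+k)}$ completes the proof. ∎
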